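# Sufficient Randomness in Timing: Identifying Causal Effects from Twin Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discordance between twins has been used to bound causal effects. We show that the lag between twins' exposure times can identify them. We assume that confounding acts through latent traits shared by twins, that exposure has no effect before it occurs, and that exposure times are recorded even when they follow the outcome. Hazards, confounders and effects are otherwise arbitrary. Let $w$ be the characteristic function of the twin lag. If $\int \log w(\omega)\,(1+\omega^2)^{-1}d\omega=-\infty$, as for normal, logistic and Cauchy lags, then a cohort and a separate twin study identify the effect at every horizon. If the integral is finite and the lag has a finite mean, some causal model produces the same data as a null model. A geometric mean of coefficients of determinism controls the remaining ambiguity. We also construct a confidence band that is valid in finite samples whatever $w$ is. When $w$ decays exponentially, the band shrinks at the optimal rate up to logarithmic factors.

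## 1. Introduction

No list of covariates can rule out confounding, because the list may be incomplete. Knaeble, Osting and Tshiaba (2021) proposed measuring how much is left to chance once everything about an individual is fixed. Their coefficients of determinism, $R_p^2$ and $R_r^2$, are the fractions of variation in exposure and outcome explained by all individual characteristics. They proved that a non-causal explanation of a $2\times2$ table requires $R_pR_r\ge|\phi|$, where $\phi$ is the observed correlation. They later bounded these coefficients using twin studies (Knaeble et al., 2023, 2024). This gives a test that detects strong associations, and bounds on the effect that generally remain wide however large the sample.

*We determine when natural randomness, as documented by twin lags, is enough to recover the effect itself.* The added information is the time at which events occur. A twin study of event times gives a coefficient of determinism at every frequency. We define the *randomness* $\eta$ as one minus a geometric mean of these coefficients, taken over exposure and outcome and also over frequency.

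Our assumptions are that twins share the confounders, that effects do not precede exposure, and that exposure remains observable after the outcome. Under them we prove the following in Section 3.

- If $\eta=1$, the joint law of the exposure time and the counterfactual outcome time is identified. For twin lags with finite mean, no weaker condition on their laws guarantees this. The condition is far from randomization: a normally distributed twin lag satisfies it, however small its variance.
- In general, a discounted effect is determined to within $2(1-\eta)$. For infinitely divisible twin lags this is sharp to a factor of two.
- There is a confidence band, with no sensitivity or smoothness parameter, that is valid in every model. For exponentially decaying coefficients of determinism we find its rate, and we show that no valid interval improves the exponent.

Identification also holds for imperfectly matched pairs, provided that the within-pair correlations of all functions of the confounder have a positive lower bound. That bound need not be known.

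### 1.1. Comparison to previous work

Inequality (3) below is the inequality of Knaeble et al. (2021), applied at one frequency. The idea of transporting a twin study to a separate cohort is from Knaeble et al. (2023, 2024).

Abbring and van den Berg (2003) showed that event times alone do not identify an effect, and obtained identification under mixed proportional hazards. We use their no-anticipation assumption but no hazard model. Their setting allows the outcome to censor the exposure, and ours does not. Rambachan and Roth (2023) extrapolate pre-exposure trends under restrictions chosen by the analyst, and Saccomano et al. (2024) assume that confounding and causation act on separate time scales. Here the restriction is measured.

Closest in spirit is the work of Eckles et al. (2020), who treat noise of known distribution in a running variable as a source of randomization. Rokkanen (2015), Miao et al. (2018) and Ishimaru (2026) identify effects from proxies linked to the outcome, under completeness conditions. We need no linkage, and each individual may have a different, unknown noise distribution. Estimating a squared characteristic function from differences of replicates is standard for additive, identically distributed errors (Delaigle et al., 2008).

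The complex analysis that we use is classical. The logarithmic integral is that of Szegő, Paley–Wiener and Krein; see Koosis (1988). Lemma 3.2 adapts the idea behind Carleson's (1952) smooth analytic functions with prescribed boundary zeros. Harmonic measure is known to govern the stability of analytic continuation (Trefethen, 2020).

### 1.2. Outline

Section 2 defines the model, the randomness and the confidence band. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All results are proved in Appendix A.

## 2. Methods

An individual has latent characteristics $U$, an exposure time $S$ and an outcome time $D$. Let $D_0$ be the time at which the outcome would occur if the individual were never exposed. Times lie in $\mathbb R\cup\{\infty\}$, where $\infty$ means that the event does not occur. A *model* is a law of $(U,S,D_0,D)$ satisfying two conditions.

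**(A1)** $S$ and $D_0$ are independent given $U$.

**(A2)** $\min(D,S)=\min(D_0,S)$.

The variable $U$ may contain a genome and the entire history of an environment. Condition (A2) says that exposure changes nothing before it occurs. What happens afterward is unrestricted. The null hypothesis is
$$H_0:\ P(D=D_0)=1 .$$
A cohort study samples $(S,D)$.

### 2.1. The randomness of the data generating process

The *propensity* $p$ and the *risk* $r$ are the conditional laws of $S$ and $D_0$ given $U$. For a finite measure $\sigma$ write $\hat\sigma(\omega)=\int_{\mathbb R}e^{i\omega x}\sigma(dx)$, so that mass at $\infty$ is ignored. The *coefficients of determinism at frequency* $\omega$ are
$$R_p^2(\omega)=E|\hat p(\omega)|^2,\qquad R_r^2(\omega)=E|\hat r(\omega)|^2 .$$
Both lie in $[0,1]$.

*Twins* share $U$, drawn from the same population as the cohort, and draw their times independently given $U$. Let $\nu_e$ be the law of the lag $S-S'$ between twins, restricted to the event that both times are finite. Define $\nu_d$ in the same way from $D_0$. We call $\nu_e$ and $\nu_d$ the *twin laws*. They are symmetric, and
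$$R_p^2=\hat\nu_e,\qquad R_r^2=\hat\nu_d. \tag{1}$$
The law $\nu_d$ concerns twins kept from exposure and may be unavailable. In that case one uses the bound $R_r\le1$.

For $\lambda>0$ let $P_\lambda(d\omega)=\lambda\,d\omega/(\pi(\lambda^2+\omega^2))$ be the Cauchy distribution. The *randomness at horizon* $1/\lambda$ is
$$\eta_\lambda=1-\exp\int\log\big(R_p(\omega)R_r(\omega)\big)\,P_\lambda(d\omega)\ \in[0,1]. \tag{2}$$
Call a bounded function $R\ge0$ *log-divergent* if
$$\int_{\mathbb R}\frac{\log R(\omega)}{1+\omega^2}\,d\omega=-\infty .$$
Then $\eta_\lambda=1$ exactly when $R_p$ or $R_r$ is log-divergent. This does not depend on $\lambda$, so we write $\eta=1$, and otherwise $\eta<1$.

*Remark 1.* Conditions (A1) and (A2) survive any strictly increasing change of clock. One should use a clock, such as log age, that maps the follow-up period onto the whole line, and code later events as $\infty$. If the finite values of $S$ have positive probability and lie in a half-line, then $R_p\ge|E\hat p|$ is not log-divergent, by fact (F1) of the appendix.

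### 2.2. The effect and its ambiguity

Let $\mu$ and $\mu_0$ be the laws of $D-S$ and $D_0-S$, each restricted to the event that both times are finite. By (A2) they agree on $(-\infty,0)$. By (A1) and the Cauchy–Schwarz inequality,
$$|\hat\mu_0|=\big|E[\overline{\hat p}\,\hat r]\big|\le R_pR_r. \tag{3}$$
The *effect at horizon* $h\ge0$ and the *discounted effect* are
$$\Delta(h)=\mu[0,h]-\mu_0[0,h],\qquad \Delta_\lambda=\int_{[0,\infty)}e^{-\lambda x}(\mu-\mu_0)(dx).$$
Thus $\Delta(h)/P(S<\infty)$ is the causal risk difference among the exposed within time $h$ of exposure.

The *ambiguity* $W_\lambda$ of given twin laws is the supremum of $|\Delta_\lambda-\Delta'_\lambda|$ over pairs of models that have those twin laws and a common law of $(S,D)$.

### 2.3. A confidence band

Suppose that we observe $(S,D)$ for $n$ independent individuals and, separately, the exposure times of $m$ independent twin pairs. Let $\mu_n$ be the empirical version of $\mu$. Put
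$$R_m^2(\omega)=\max\Big\{0,\ \frac1m\sum_j\cos\omega(S_j-S_j')\Big\},$$
where the sum is over pairs with both times finite. A superscript minus on a lag measure denotes restriction to $(-\infty,0)$. Define
$$\|F\|_v^2=\int|F|^2v\,d\omega,\qquad v(\omega)=\frac1{2(e+|\omega|)\log^2(e+|\omega|)} .$$
The weight $v$ is a probability density.

Fix $\alpha\in(0,1)$. Let $\mathcal C$ be the convex set of nonnegative measures $\rho$ on $\mathbb R$, of mass at most one, such that
$$\big\|(|\hat\rho|-R_m)_+\big\|_v\le\Big(\frac3{\alpha m}\Big)^{1/4},\qquad 
\big\|\widehat{\rho^-}-\widehat{\mu_n^-}\big\|_v\le\Big(\frac3{\alpha n}\Big)^{1/2}. \tag{4}$$
These are the candidates for $\mu_0$. Let $I(h)$ be the smallest closed interval containing $\{\mu_n[0,h]-\rho[0,h]:\rho\in\mathcal C\}$, widened by $(3/(\alpha n))^{1/2}$ at each end. It is empty if $\mathcal C$ is empty.

## 3. Results

The first theorem locates the threshold for identification.

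**Theorem 3.1.** *Let $\nu_e,\nu_d$ be the twin laws of a model.*

*(i) If $\eta=1$, any two models with these twin laws and the same law of $(S,D)$ have the same law of $(S,D_0)$. If $R_p$ is log-divergent, the two models need not share $\nu_d$.*

*(ii) Suppose that $\eta<1$ and both twin laws have a finite first absolute moment. Then there are two models with these twin laws and the same law of $(S,D)$, such that one satisfies $H_0$ and the other has $\Delta_\lambda>0$ for every $\lambda>0$.*

The proof is in Appendix A.1. Part (i) identifies $\Delta(h)$ for all $h$, including delayed and gradual effects. It also identifies the survival curve that would result from eliminating the exposure. Part (ii) rests on the next lemma, which produces confounding that leaves no trace before exposure.

**Lemma 3.2.** *Let $\nu$ be a twin law with $\int|x|\,d\nu\le L$, where $L\ge1$. Suppose that*
$$J=\int\frac{\log(2/\hat\nu(y))}{1+y^2}\,dy<\infty .$$
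*Then there are probability densities $k_+,k_-$ such that $g=\nu*(k_+-k_-)$ vanishes almost everywhere on $(-\infty,0)$ and, for every $\lambda>0$,*
$$\int_0^\infty e^{-\lambda x}g(x)\,dx\ge c\,e^{-CJ}.$$
*The constants $c,C>0$ depend only on $L$ and $\lambda$.*

The proof is in Appendix A.2. Below the threshold, the randomness measures how much ambiguity remains.

**Theorem 3.3.** *For all twin laws and all $\lambda>0$,*
$$W_\lambda\le2(1-\eta_\lambda).$$
*If both twin laws are infinitely divisible probability distributions, then $W_\lambda\ge1-\eta_\lambda$. If both have first absolute moment at most $L$, then $W_\lambda\ge c(1-\eta_\lambda)^C$, where $c,C>0$ depend only on $L$ and $\lambda$.*

The proof is in Appendix A.3. In particular, if the true model has $\eta_\lambda>1-|\Delta_\lambda|/2$, then no null model explains both the cohort and the twin laws.

We turn to finite samples. Put
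$$\varepsilon=\max\{n^{-1/2},m^{-1/4}\},\qquad \theta(x)=\frac2\pi\arcsin\big(e^{-\pi x/2}\big).$$
Let $\operatorname{err}(h)=\sup_{x\in I(h)}|x-\Delta(h)|$, taken to be zero if $I(h)$ is empty.

**Theorem 3.4.** *The band of Section 2.3 has the following properties.*

*(i) Validity. In every model and for all $n,m\ge1$,*
$$P\big(\Delta(h)\in I(h)\text{ for all }h\ge0\big)\ge1-\alpha .$$

*(ii) Consistency. If $R_p$ is log-divergent, $h>0$ and $\mu_0\{h\}=0$, then $\operatorname{err}(h)\to0$ in probability as $n,m\to\infty$.*

*(iii) Rate. Given $a,M,h,\beta>0$, there is a constant $C$ such that, in every model with $R_p(\omega)\le Me^{-a|\omega|}$ and for all $n,m$,*
$$\operatorname{err}(h)\le C\,\varepsilon^{\theta(h/a)}\log^{3/2}(2/\varepsilon)$$
*with probability at least $1-\beta$.*

The proof is in Appendix A.4. The band does not use $a$ or $M$. Rejecting $H_0$ when some $I(h)$ omits zero gives a test of level $\alpha$. If $R_p$ is log-divergent, this test is consistent against every model with $\Delta\not\equiv0$, because $\Delta$ is right-continuous and $\mu_0$ has countably many atoms.

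Neither the exponent $\theta$ nor the fourth root of $m$ can be improved.

**Theorem 3.5.** *For each $a>0$ there is a model with $R_p(\omega)=\operatorname{sech}(a\omega)\le2e^{-a|\omega|}$ and the following property. Given $h,\beta>0$, there is $c>0$ such that, for all large $n$ and $m$, any confidence interval for $\Delta(h)$ with coverage at least $1-\alpha$ in every model has length at least*
$$c\,\varepsilon^{\theta(h/a)}/\log(1/\varepsilon)$$
*with probability at least $1-2\alpha-\beta$ in this model. The interval may use both exposure times of every twin pair.*

The proof is in Appendix A.5.

Finally, the pairs need not be twins. Let the members of a pair have characteristics $U$ and $U'$, each with the population law. Given $(U,U')$, let them draw exposure times independently from their own propensities. Call the pairs *$q$-matched* if
$$E[f(U)f(U')]\ge q\,E[f(U)^2]\quad\text{for every bounded real } f .$$
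Twins are $1$-matched. If $U$ takes finitely many values and the matrix $P(U=i,U'=j)$ is positive definite, the pairs are $q$-matched for some $q>0$.

**Corollary 3.6.** *Let $w(\omega)=E[\cos\omega(S-S');\ S,S'<\infty]$ be obtained from $q$-matched pairs, where $q>0$.*

*(i) If $w$ is log-divergent, then $w$ and the law of $(S,D)$ determine the law of $(S,D_0)$, even when $q$ is unknown.*

*(ii) If $q$ is known, divide $R_m$ and the first radius in (4) by $\sqrt q$. Theorem 3.4 then holds with $\sqrt{w/q}$ in place of $R_p$, and with $C$ also depending on $q$.*

The proof is in Appendix A.6. By contrast, ordinary sibling comparisons are generally biased when confounders are imperfectly shared (Frisell et al., 2012).

## 4. Example applications

The examples are mathematical illustrations and use no empirical data. Table 1 lists some exposure twin laws, with $R_r=1$. All are infinitely divisible, so $W_\lambda$ lies between the third column and twice that value.

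| Twin lag | $R_p^2(\omega)$ | $1-\eta_\lambda$ | Admissible $a$ in Theorem 3.4 |
|---|---|---|---|
| Normal | $e^{-\omega^2/2}$ | $0$ | all $a>0$ |
| Logistic | $\pi\omega/\sinh\pi\omega$ | $0$ | $a<\pi/2$ |
| Cauchy | $e^{-\lvert\omega\rvert}$ | $0$ | $a\le1/2$ |
| Stable of index $b<1$ | $e^{-\lvert\omega\rvert^b}$ | $\exp\{-\lambda^b/(2\cos(\pi b/2))\}$ | none |
| Laplace | $(1+\omega^2)^{-1}$ | $(1+\lambda)^{-1}$ | none |

*Table 1. The randomness implied by five twin laws.*

### 4.1. Are proportional hazards needed?

Suppose that the cumulative hazard of exposure is $Z\Lambda(t)$, where $Z>0$ is a shared frailty and $\Lambda$ increases strictly and continuously from $0$ to $\infty$. On the clock $\log\Lambda(t)$, the twin lag is a difference of two independent Gumbel variables. It is therefore logistic, whatever the law of $Z$.

Theorem 3.1 uses only this observable consequence. Every model with a logistic twin lag is identified, whether or not its hazards are proportional. Letting $a\uparrow\pi/2$ gives the exponent $(2/\pi)\arcsin(e^{-h})$. Over the time in which $\Lambda$ doubles, $h=\log2$, and the band has width at most $\varepsilon^{1/3-o(1)}$ in probability.

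### 4.2. Can a regression discontinuity be extrapolated?

Let $S$ be a running variable, with treatment given when $S\le0$. Code a binary outcome as $D=0$ if it occurs and $D=\infty$ otherwise. Two conditionally independent measurements of the same individual play the role of twins. Then $\Delta(h)/P(-h\le S\le0)$ is the average effect among treated individuals within distance $h$ of the cutoff.

If test–retest differences are normal, this effect is identified for every $h$, and the band for $\Delta(h)$ has width at most $\varepsilon^{1-o(1)}$ in probability. This holds even if the noise is so small that the treatment indicator is nearly determined by $U$, although the constants then become large. If a positive fraction of individuals control $S$ exactly, then $R_p$ is bounded away from zero. The band need not shrink in that case, but it remains valid.

## 5. Discussion

Confounding and causation obey different constraints. By (3), confounding can contribute at most $R_pR_r$ at each frequency. By (A2), the causal contribution lives on a half-line, and the Fourier transform of a nonzero measure on a half-line cannot be too small in geometric mean. This is why the geometric mean in (2) is the relevant summary.

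Identification here is a form of analytic continuation. Such arguments ordinarily rest on smoothness that must be assumed, since confidence intervals cannot in general adapt to unknown smoothness (Low, 1997). Twins supply the missing evidence. The function $\hat\nu_e=E|\hat p|^2$ is an average of nonnegative terms, so rough propensities cannot cancel one another in it. No finite sample proves that $\eta=1$, and the band does not assume it.

There are three main limitations. First, exposure must be recorded after the outcome and be unaffected by it, which usually excludes death as an outcome. Second, a confounder that is independent between the members of a pair is not covered, even by Corollary 3.6. Third, $\theta(h/a)$ decays exponentially in $h$. By Theorem 3.5, distant horizons can be identified and still require very large samples.

### 5.1. Future directions

We do not know whether the moment condition in Theorem 3.1(ii) can be removed in general, nor the exact value of $W_\lambda$. Our converse is a worst-case statement about the lag laws on one clock. A criterion based on the full joint law of the twins' times would not depend on the clock and could identify more models. Applications will also need an implementation of (4), whose constants we have not optimized.

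## Appendix A. Mathematical proofs

We use three classical facts. For the first two, see Garnett (1981, Chapter II) and Koosis (1988).

**(F1) Poisson–Jensen inequality.** If $\sigma$ is a finite complex measure on $[0,\infty)$, then
$$\log\Big|\int e^{-\lambda x}\sigma(dx)\Big|\le\int\log|\hat\sigma|\,dP_\lambda\qquad(\lambda>0).$$
Hence if $|\hat\sigma|$ is at most a constant times a log-divergent function, the Laplace transform of $\sigma$ vanishes and $\sigma=0$.

**(F2) Paley–Wiener theorem.** Let $F$ be analytic in the upper half-plane with $\sup_{y>0}\int|F(x+iy)|^2dx<\infty$. Then $F(z)=\int_0^\infty e^{izx}g(x)\,dx$ for some $g\in L^2(0,\infty)$, and $\hat g$ is almost everywhere the boundary value of $F$.

**(F3) Two-constants theorem for a slit strip.** Let $\Psi$ be analytic on $|\operatorname{Im}z|<a$, with $|\Psi|\le B$ there and $|\Psi|\le b$ on $(-\infty,0]$. Then for $h>0$,
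$$|\Psi(h)|\le b^{\theta(h/a)}B^{1-\theta(h/a)}.$$

To check the exponent in (F3), note that $z\mapsto(e^{\pi z/a}-1)^{1/2}$ maps the strip minus $(-\infty,0]$ conformally onto the right half-plane. The two sides of the slit go to the segment $(-i,i)$. Put
$$\psi(z)=\arctan\big((e^{\pi z/a}-1)^{1/2}\big). \tag{5}$$
Then $\operatorname{Re}\psi$ lies in $[0,\pi/2]$, equals $0$ on the slit, and equals $\pi/2$ on the edges of the strip. Also $\psi(x)=\frac\pi2(1-\theta(x/a))$ for $x>0$. So the harmonic measure of the slit at $h$ is $\theta(h/a)$.

Constants $c$ and $C$ may change from line to line.

### A.1. Proof of Theorem 3.1

**(i)** Let $Q$ and $Q'$ be the two laws of $(S,D_0)$, with coordinates $(s,t)$. They have the same first marginal, and by (A2) they agree on $\{t<s\}$ and on $\{s=\infty\}$. Let $\sigma$ be the restriction of $Q-Q'$ to $\mathbb R^2$. It is carried by $\{t\ge s\}$.

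Fix $\xi\in\mathbb R$. Let $\sigma_\xi$ be the image of $e^{i\xi s}\sigma(ds,dt)$ under $(s,t)\mapsto t-s$. This is a measure on $[0,\infty)$. By (A1), Cauchy–Schwarz and (1),
$$|\hat\sigma_\xi(\omega)|=\Big|\int e^{i(\xi-\omega)s+i\omega t}\,d\sigma\Big|\le2R_p(\xi-\omega)R_r(\omega).$$
If only $\nu_e$ is shared, the bound holds with $R_r$ replaced by $1$.

Log-divergence is preserved by translation and reflection, and both factors are at most one. The right side is therefore log-divergent, and (F1) gives $\sigma_\xi=0$. Since $\xi$ is arbitrary, the Fourier transform of $\sigma$ vanishes on $\mathbb R^2$, so $\sigma=0$. Equality of the first marginals then gives $Q=Q'$ on the remaining set $\mathbb R\times\{\infty\}$.

**(ii)** Since $\eta<1$, Lemma 3.2 applies to both twin laws. Denote its outputs by $k^e_\pm,g_e$ and $k^d_\pm,g_d$.

Draw $p$ and $r$ independently from their marginal laws in the given model. Draw $A$ from $p$, draw $B$ from $r$, and let $\zeta$ be an independent fair sign. We build one model for each sign $j$. Given $\zeta$, and independently of everything else, draw $Z_e$ from $k^e_\zeta$ and $Z_d$ from $k^d_{j\zeta}$. Let the new latent variable consist of all these objects, and define:

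- the new propensity as $p$ translated by $-A-Z_e$ if $A<\infty$, and as $p$ otherwise;
- the new risk as $r$ translated by $-B+Z_d$ if $B<\infty$, and as $r$ otherwise.

Draw $S$ and $D_0$ independently from these, and let $Q_j$ be their joint law. Translation does not change $|\hat p|$ or $|\hat r|$, so the twin laws are still $\nu_e$ and $\nu_d$.

Given $\zeta$, the times $S$ and $D_0$ are independent. On the event that $A$ and $S$ are finite, $-S$ has law $\nu_e*k^e_\zeta$. The rest of the law of $S$ does not depend on $\zeta$. Hence the conditional laws of $S$ for the two values of $\zeta$ differ by $g_e(-s)\,ds$. Likewise, the conditional laws of $D_0$ for the two values of $j\zeta$ differ by $g_d(t)\,dt$. It follows that
$$Q_+-Q_-=\tfrac12\,g_e(-s)\,g_d(t)\,ds\,dt .$$
This measure is carried by $\{s\le0\le t\}$. Its first marginal is zero because $\int g_d=0$. So $(S,\min(D_0,S))$ has the same law under $Q_+$ and $Q_-$.

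In model $+$, set $D=D_0$. In model $-$, set $D=D_0$ when $D_0<S$. Otherwise draw $D$ from the conditional law of $t$ under $Q_+$, given $s=S$ and $t\ge s$. Both models satisfy (A2), and in both $(S,D)$ has law $Q_+$. The first satisfies $H_0$. In the second,
$$\Delta_\lambda=\frac12\int_0^\infty e^{-\lambda x}g_e(x)\,dx\int_0^\infty e^{-\lambda x}g_d(x)\,dx>0. \tag{6}$$
∎

### A.2. Proof of Lemma 3.2

The function $w=\hat\nu$ is even, $L$-Lipschitz and takes values in $[0,1]$. It is positive almost everywhere since $J<\infty$. For real $x,y$ we have $w(x)^2\le2L^2\big((x-y)^2+w(y)^2\big)$. Using also $w\le1$,
$$w(x)^2\big(1+(x-y)^2\big)\le3L^2\big((x-y)^2+w(y)^2\big).$$
Since $1+y^2\le2(1+x^2)(1+(x-y)^2)$, this gives
$$(x-y)^2+w(y)^2\ge\frac{w(x)^2(1+y^2)}{6L^2(1+x^2)}. \tag{7}$$

Put $u=\log(2/w)>0$. On $\Omega=\{\operatorname{Im}z>0\}\cup\{x\in\mathbb R:w(x)>0\}$ define
$$\Phi(z)=\int u(y)\Big[\frac{i}{z-y+iw(y)}+\frac{iy}{1+y^2}\Big]dy .$$
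The bracket equals
$$\frac{i\,[1+y(z+iw(y))]}{(z-y+iw(y))(1+y^2)} .$$
By (7) this is $O((1+y^2)^{-1})$, locally uniformly on $\Omega$. Thus $\Phi$ is continuous on $\Omega$ and analytic in the upper half-plane. It satisfies $\operatorname{Re}\Phi\ge0$ and $\Phi(-\bar z)=\overline{\Phi(z)}$.

Let $x$ be real with $w(x)>0$. If $|y-x|\le w(x)/(2L)$, then $w(x)/2\le w(y)\le3w(x)/2$. Integrating over these $y$ only,
$$\operatorname{Re}\Phi(x)=\int\frac{u(y)\,w(y)}{(x-y)^2+w(y)^2}\,dy\ge\frac1{5L}\log\frac1{w(x)}. \tag{8}$$
By (7) we may differentiate under the integral, and
$$|\Phi'(x)|\le\int\frac{u(y)\,dy}{(x-y)^2+w(y)^2}\le\frac{6L^2J(1+x^2)}{w(x)^2}. \tag{9}$$

Now define
$$F(z)=\frac{-iz}{(1-iz)^4}\,e^{-15L\Phi(z)} .$$
Since $|F(z)|\le|1-iz|^{-3}$, fact (F2) applies to $F$. At real points with $w(x)>0$, (8) and (9) give
$$|F(x)|\le\frac{w(x)^3}{(1+x^2)^{3/2}},\qquad |F'(x)|\le\frac{C(1+J)\,w(x)}{(1+x^2)^{1/2}} .$$

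Set $K=F/w$ where $w>0$, and $K=0$ elsewhere. Then $|K|\le w^2(1+x^2)^{-3/2}$, so $K$ is continuous. On the open set $\{w>0\}$ it is locally Lipschitz, with $|K'|\le C(1+J)(1+x^2)^{-1/2}$ almost everywhere. As it vanishes off that set, it is Lipschitz on $\mathbb R$, and $\|K\|_2+\|K'\|_2\le C(1+J)$.

By Plancherel's theorem, $K=\hat k$ with $\|(1+|x|)k\|_2\le C(1+J)$. Hence $\|k\|_1\le C(1+J)$. The function $k$ is real because $K(-x)=\overline{K(x)}$. It is nonzero, and $\int k=K(0)=0$.

The transform of $\nu*k$ equals $F$ almost everywhere. By (F2), $\nu*k$ vanishes on $(-\infty,0)$, and its Laplace transform at $\lambda$ is
$$F(i\lambda)=\lambda(1+\lambda)^{-4}e^{-15L\Phi(i\lambda)} .$$
Here $\Phi(i\lambda)$ is real, and
$$\Phi(i\lambda)=\int\frac{u(y)(\lambda+w(y))}{y^2+(\lambda+w(y))^2}\,dy\le CJ .$$
Let $k_\pm$ be the positive and negative parts of $k$, each divided by $\|k\|_1/2$. The Laplace transform of $g$ is then $2F(i\lambda)/\|k\|_1\ge ce^{-CJ}$. ∎

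### A.3. Proof of Theorem 3.3

Take two models as in the definition of $W_\lambda$. The measure $\sigma=\mu_0-\mu_0'$ is carried by $[0,\infty)$, and $|\hat\sigma|\le2R_pR_r$ by (3). By (F1),
$$|\Delta_\lambda-\Delta'_\lambda|=\Big|\int e^{-\lambda x}d\sigma\Big|\le2(1-\eta_\lambda).$$

For the lower bounds we may assume $\eta<1$. If $\nu_e$ is infinitely divisible, its symmetry gives
$$\log R_p(\omega)=-b\omega^2-\int_0^\infty(1-\cos\omega x)\,\Pi(dx)$$
for some $b\ge0$ and some Lévy measure $\Pi$. Since $\int\log R_p\,dP_\lambda$ is finite, $b=0$. Tonelli's theorem then gives
$$\int\log R_p\,dP_\lambda=-\int_0^\infty(1-e^{-\lambda x})\,\Pi(dx).$$
In particular $\int\min(1,x)\,d\Pi<\infty$. So there is a random variable $A\ge0$ with $Ee^{i\omega A}=\exp\{-\int(1-e^{i\omega x})\,d\Pi\}$. It satisfies
$$|Ee^{i\omega A}|=R_p(\omega),\qquad Ee^{-\lambda A}=\exp\int\log R_p\,dP_\lambda .$$
Construct an independent $B\ge0$ from $\nu_d$ in the same way.

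For $t\ge0$, consider the model with $U$ constant, $S=-A$, $D=B$ and $D_0=B+t$. Its twin laws are $\nu_e,\nu_d$, and its law of $(S,D)$ does not depend on $t$. Its discounted effect is $(1-e^{-\lambda t})(1-\eta_\lambda)$. Comparing $t=0$ with $t\to\infty$ gives $W_\lambda\ge1-\eta_\lambda$.

Under the moment condition, (6) and Lemma 3.2 give $W_\lambda\ge ce^{-C(J_e+J_d)}$, where $J_e,J_d$ are the integrals in that lemma. The density of $P_\lambda$ is comparable to $(1+\omega^2)^{-1}$, so $J_e+J_d\le C\big(1-\log(1-\eta_\lambda)\big)$. The last claim follows. ∎

### A.4. Proof of Theorem 3.4

**(i)** For each $\omega$, (1) gives $E|R_m-R_p|^4\le E|R_m^2-R_p^2|^2\le1/m$. Also $\mu^-=\mu_0^-$. Since $v$ is a probability density,
$$E\|R_m-R_p\|_v^4\le\frac1m,\qquad E\big\|\widehat{\mu_n^-}-\widehat{\mu_0^-}\big\|_v^2\le\frac1n. \tag{10}$$
By (3), $|\hat\mu_0|\le R_p$. Markov's inequality now gives $\mu_0\in\mathcal C$ with probability at least $1-2\alpha/3$. The inequality of Massart (1990) gives
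$$P\Big(\sup_h\big|\mu_n[0,h]-\mu[0,h]\big|>t\Big)\le2e^{-2nt^2}. \tag{11}$$
At $t=(3/(\alpha n))^{1/2}$ the right side is $2e^{-6/\alpha}\le\alpha/3$. This proves (i).

For the other parts, let $\mathcal C_\delta$ be the nonrandom set of nonnegative measures $\rho$ of mass at most one such that
$$\|(|\hat\rho|-R_p)_+\|_v\le\delta,\qquad\big\|\widehat{\rho^-}-\widehat{\mu_0^-}\big\|_v\le\delta .$$
By (10) and (11), there is $C=C(\alpha,\beta)$ such that, with probability at least $1-\beta$,
$$\operatorname{err}(h)\le C\varepsilon+\sup_{\rho\in\mathcal C_{C\varepsilon}}\big|\rho[0,h]-\mu_0[0,h]\big|. \tag{12}$$

**(ii)** Let $\rho_j\in\mathcal C_{\delta_j}$ with $\delta_j\to0$. Write a superscript plus for restriction to $[0,\infty)$. Take any subsequence along which $\rho_j^+$ converges vaguely, and call the limit $\rho_*$. It is carried by $[0,\infty)$.

Let $f$ be bounded, measurable and compactly supported. Its transform is continuous and vanishes at infinity, so $\int f\widehat{\rho_j^+}\to\int f\hat\rho_*$. The two conditions defining $\mathcal C_{\delta_j}$ then give
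$$\Big|\int f\,\big(\widehat{\mu_0^-}+\hat\rho_*\big)\Big|=\lim_j\Big|\int f\hat\rho_j\Big|\le\int|f|R_p .$$
Thus $|\widehat{\mu_0^-}+\hat\rho_*|\le R_p$. Subtracting $\hat\mu_0$ shows that the transform of $\rho_*-\mu_0^+$ is bounded by $2R_p$. By (F1), $\rho_*=\mu_0^+$.

By vague compactness, the whole sequence $\rho_j^+$ converges to $\mu_0^+$. This limit has no atom at $-1$ or at $h$, so $\rho_j[0,h]=\rho_j^+[-1,h]\to\mu_0[0,h]$. The supremum in (12) therefore tends to zero.

**(iii)** Since $\operatorname{err}(h)$ is bounded, it suffices to treat small $\delta$. Put $\ell=\log(1/\delta)$ and let $\rho\in\mathcal C_\delta$. Write $\hat\rho=F_1+F_2$, where $F_1=\hat\rho\min(1,R_p/|\hat\rho|)$, taken to be zero where $\hat\rho=0$. Then $|F_1|\le Me^{-a|\omega|}$ and $\|F_2\|_v\le\delta$. The function
$$f(z)=\frac1{2\pi}\int F_1(\omega)e^{-i\omega z}\,d\omega$$
is real on $\mathbb R$ and analytic for $|\operatorname{Im}z|<a$, with $|f(z)|\le M/(\pi(a-|\operatorname{Im}z|))$. By (3), $\mu_0$ has a density $f_0$ with the same properties.

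By a *trapezoid* we mean $\delta^{-1}$ times the convolution of the indicators of two intervals, one of length $\delta$ and one of length at most $h+1$. Every trapezoid $\gamma$ satisfies
$$|\hat\gamma(\omega)|\le\min\Big(h+1,\frac2{|\omega|}\Big)\min\Big(1,\frac2{\delta|\omega|}\Big),$$
so $\int|\hat\gamma|^2/v\le C\ell^3$. Fourier inversion and Cauchy–Schwarz give
$$\Big|\int\gamma\,d\rho-\int\gamma f\,dx\Big|\le C\delta\ell^{3/2},\qquad\Big|\int\gamma\,d(\rho^--\mu_0^-)\Big|\le C\delta\ell^{3/2}. \tag{13}$$

Define $\Psi(z)=\int_{-h}^0(f-f_0)(z+x)\,dx$. For real $x\le0$, choose a trapezoid supported in $[x-h,x]$ at $L^1$ distance $\delta$ from the indicator of that interval. It vanishes on $[0,\infty)$. Since $f$ and $f_0$ are bounded on $\mathbb R$, (13) gives
$$|\Psi(x)|\le C\delta\ell^{3/2}\qquad(x\le0).$$
Next, bound the indicator of $[0,h]$ above and below by trapezoids at $L^1$ distance $\delta$ from it. Since $\rho\ge0$, the first inequality in (13) gives
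$$\big|\rho[0,h]-\mu_0[0,h]-\Psi(h)\big|\le C\delta\ell^{3/2}.$$

On the strip of half-width $a'=a(1-1/\ell)$ we have $|\Psi|\le C\ell$. Also $\theta(h/a')=\theta(h/a)-O(1/\ell)$. By (F3),
$$|\Psi(h)|\le C\delta^{\theta(h/a')}\ell^{3/2}\le C\delta^{\theta(h/a)}\ell^{3/2}.$$
Substituting into (12) completes the proof. ∎

### A.5. Proof of Theorem 3.5

We first construct a function that is small at negative lags and much larger near $h$. Put $\ell=\log(1/\varepsilon)$, and take $n,m$ large enough that $\ell\ge2$. With $\psi$ from (5), define
$$G(z)=\varepsilon\,e^{-z^2}\cosh\big(2\ell\psi(z)/\pi\big).$$
The values of $\psi$ on the two sides of the slit are purely imaginary and opposite. So $G$ is continuous across the slit, and hence analytic on the whole strip. It is continuous on the closed strip and real on $\mathbb R$. The properties of $\psi$ give
$$|G(z)|\le e^{a^2-(\operatorname{Re}z)^2},\qquad |G(x)|\le\varepsilon e^{-x^2}\ \ (x\le0),\qquad G(x)\ge\tfrac12e^{-x^2}\varepsilon^{\theta(x/a)}\ \ (x>0).$$
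Integrating the last bound over $[h-h/\ell,h]$ yields
$$\int_0^hG\,dx\ge c\,\varepsilon^{\theta(h/a)}/\ell. \tag{14}$$

Let $f_a(x)=(2a)^{-1}\operatorname{sech}(\pi x/(2a))$. This is a probability density with transform $\operatorname{sech}(a\omega)$. The Poisson formula for the strip gives $G=f_a*k$ on $\mathbb R$, where $k(\tau)=\operatorname{Re}G(\tau+ia)$. With $g_0(\tau)=\pi^{-1/2}e^{-\tau^2}$, we have $|k|\le\sqrt\pi e^{a^2}g_0$.

We now define a family of models. Let $0\le\kappa\le e^{-a^2}/\sqrt\pi$. Let $b$ be a function with $|b|\le1$, $\int f_ab=0$, and $b=0$ on $[0,h]$. Write $X=-S$ and let $D_0\in\{0,\infty\}$. The population has two equal halves.

- In the first half, the latent value $\tau$ has density $g_0$. Given $\tau$, $X$ has density $f_a(x-\tau)$, and $D_0=0$ with probability $\frac12\big(1+\kappa k(\tau)/g_0(\tau)\big)$.
- In the second half, the latent value is a fair sign $\zeta$. Given $\zeta$, $X$ has density $f_a(1+\zeta b)$, and $D_0=0$ exactly when $\zeta=1$.

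Take $X$ and $D_0$ independent given the latent values. If $S>0$, set $D=D_0$. If $S\le0$, choose $D\in\{0,\infty\}$ by an independent fair coin. Then (A1) and (A2) hold.

The density of $X$ is $f_X=\frac12(f_a*g_0+f_a)$, whatever $\kappa$ and $b$ are. The density of $\mu_0$ is
$$\tfrac12f_X+\tfrac14(\kappa G+f_ab).$$
Hence $\Delta(h)=-\frac\kappa4\int_0^hG\,dx$. The model in the theorem is the one with $\kappa=0$ and $b=0$. It has $R_p(\omega)=\operatorname{sech}(a\omega)$ and $\Delta(h)=0$. We compare it with an alternative that has $\kappa>0$.

*Case $\varepsilon=n^{-1/2}$.* Take $b=0$. The twin pairs have the same law in both models. The cohort laws differ only on $\{X<0\}$. Since $f_X\ge f_a/2$, their $\chi^2$ divergence is at most
$$C\kappa^2\int_{-\infty}^0\frac{G^2}{f_a}\,dx\le\frac{C\kappa^2}n .$$

*Case $\varepsilon=m^{-1/4}$.* Take $b=-\kappa G/f_a$ on $(-\infty,0)$ and $b=0$ on $[0,h]$. On $(h,\infty)$, let $b$ be the constant that makes $\int f_ab=0$. Then $\|b\|_\infty\le C\kappa\varepsilon$, which is at most one for small $\kappa$. The cohort laws are now identical. The density of a twin pair $(X,X')$ changes by $\frac12f_a(x)f_a(x')b(x)b(x')$, from a value of at least $\frac12f_a(x)f_a(x')$. The $\chi^2$ divergence per pair is therefore at most $\|b\|_\infty^4\le C\kappa^4/m$.

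In both cases the $\chi^2$ divergence between the laws of the entire data set is at most $e^{C\kappa^2}-1$. Choose $\kappa>0$, independent of $n$ and $m$, so that their total variation distance is at most $\beta$. In the model with $\kappa=0$, a valid interval then contains both $0$ and $-\frac\kappa4\int_0^hG\,dx$ with probability at least $1-2\alpha-\beta$. The bound on its length follows from (14). ∎

### A.6. Proof of Corollary 3.6

Apply the definition of $q$-matching to the real and imaginary parts of $\hat p_U(\omega)$. This gives
$$w(\omega)=\operatorname{Re}E\big[\hat p_U(\omega)\overline{\hat p_{U'}(\omega)}\big]\ge qR_p^2(\omega).$$

For (i), take two models with the same $w$ and the same law of $(S,D)$, with matching constants $q$ and $q'$. In the proof of Theorem 3.1(i) we now have
$$|\hat\sigma_\xi(\omega)|\le\big(q^{-1/2}+q'^{-1/2}\big)\sqrt{w(\xi-\omega)} .$$
The right side is log-divergent, so that proof applies unchanged.

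For (ii), the proof of Theorem 3.4 uses $R_p$ only through the bound $|\hat\mu_0|\le R_p$, the first estimate in (10), and the hypotheses on $R_p$ in parts (ii) and (iii). Here $|\hat\mu_0|\le\sqrt{w/q}$ and $E\|R_m-\sqrt w\|_v^4\le1/m$. The same proof therefore applies after division by $\sqrt q$. ∎
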